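# Bounded Pitch Inequalities for Set Covering via Reciprocals of Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Zuckerberg proved that, for each fixed $k$, a set-covering problem has a polynomial-size lifted relaxation that implies every valid inequality of pitch at most $k$. We give a short, self-contained proof. A feasible point is lifted to monomials of low degree divided by products of row sums, and the relaxation consists of variable bounds and one family of equations. The proof needs no disjunctive programming and no recursively defined formulation.

## 1 Introduction

Let $A$ be an $m\times n$ matrix with 0-1 entries, where $m,n\ge1$, and let $e$ be the all-ones vector. The associated set-covering problem is

$$\min\{c^Tx : x\in\mathcal F\},\qquad \mathcal F=\{x\in\{0,1\}^n : Ax\ge e\}.$$

The *pitch* of an inequality $a^Tx\ge a_0$ with $a\ge0$ is the least $t$ for which the $t$ smallest positive entries of $a$ add up to $a_0$ or more. Already at pitch 2 there can be exponentially many facets of $\mathrm{conv}(\mathcal F)$. Bienstock and Zuckerberg showed that all valid inequalities of bounded pitch can nevertheless be enforced by a small linear program.

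**Theorem 1.1** ([BZ03, Theorem 1.2]) *Fix an integer $k\ge1$ and put $g(k)=2k+3$. There are polytopes $\mathcal Q_k\subseteq\mathbb R^n$ and $\bar{\mathcal Q}_k\subseteq\mathbb R^N$, with $N\le(m+n)^{g(k)}$, such that:*

- *(a) $\mathcal F\subseteq\mathcal Q_k$;*
- *(b) every inequality of pitch at most $k$ that is valid for $\mathcal F$ is valid for $\mathcal Q_k$;*
- *(c) $\mathcal Q_k$ is the projection of $\bar{\mathcal Q}_k$ onto $n$ of its coordinates;*
- *(d) $\bar{\mathcal Q}_k$ is defined by at most $(m+n)^{g(k)}$ linear constraints, whose coefficients are integers of absolute value at most $k$, and which can be listed in time polynomial in $m$ and $n$.*

The original statement leaves $g(k)$ unspecified. Its main algorithmic consequence is the following (compare [BZ03, Theorem 1.1]).

**Corollary 1.2** *For fixed $k$ and rational $c$, one can minimize $c^Tx$, in time polynomial in the size of $A$ and $c$, over a polyhedral relaxation of $\mathcal F$ that satisfies all valid inequalities $a^Tx\ge a_0$ with $a_0,a_1,\dots,a_n\in\{0,1,\dots,k\}$.*

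The contribution of this paper is a simpler proof of Theorem 1.1. Write $A_i$ for the support of row $i$, and $v(J)=\sum_{j\in J}v_j$ for any vector $v$. On 0-1 points, the $i$th covering constraint says exactly that we may divide by $x(A_i)$. Hence

$$\sum_{j\in A_i}\frac{x_j}{x(A_i)}=1\qquad\text{for all }x\in\mathcal F. \tag{1}$$

Our formulation consists of linearized multiples of this identity.

Section 2 discusses the earlier proofs and what we take from them. Section 3 contains the complete proof, which relies on none of those results. Section 4 records some refinements.

## 2 Background

The proof in [BZ03] lifts $\mathcal F$ to variables indexed by the subset algebra of the cube. It builds these variables from obstructions, walls and tiers, proves a structural result on valid inequalities, and finishes with an induction in three cases. Mastrolilli [M20] simplified it by running the Sherali–Adams procedure [SA90] on a recursively defined family of polynomials of high degree.

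The simplest proofs we know are those of Fiorini, Huynh and Weltge [FHW21] and of Bienstock and Zuckerberg [BZ18]. (See [EFRW26] for a recent account of related work.) For set covering, the construction of [FHW21] is

$$K_0=[0,1]^n,\qquad K_{t+1}=\bigcap_{i=1}^m\ \mathrm{conv}\bigcup_{j\in A_i}\{x\in K_t : x_j=1\}. \tag{2}$$

That of [BZ18] is similar, with $j$ required to be the first index in $A_i$ at which $x$ equals 1. Both proofs have three parts:

1. They show that $K_t$ contains $\mathcal F$ and satisfies the valid inequalities of pitch at most $t$, by passing to derived inequalities of smaller pitch.
2. They turn each convex hull into a linear system by Balas's formulation for a union of polytopes [B79]. This takes a homogenized copy of the entire previous system for each pair $(i,j)$.
3. They bound the size of the nested system by a recurrence.

Identity (1) makes the second and third parts unnecessary. A disjunction assigns a feasible point to one column covering row $i$, and every sequence of assignments receives its own variables. The ratios in (1) instead share the point equally among the columns that cover the row. A product of these ratios is an explicit function of $x$, determined by the rows and columns that occur in it. So the final system can be written down at once, checked by substitution, and counted directly. The first part reduces to a short induction on a single fixed inequality.

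The combinatorial step of that induction, finding a row inside the unused part of the support, is not new. It drives the proofs in [FHW21] and [BZ18], and Lemma 7 of [BZ18] attributes it to [BN89] and [BZ03]. Proving an inequality by summing homogenized copies of it is also the strategy of [BZ03, Section 4.4.1]. We note that [FHW21] treats arbitrary Boolean formulas and arbitrary starting relaxations, which we do not.

The tools behind the lifting are classical too. Multiplying constraints and then linearizing is the method of [SA90]. Expressing that a quantity is nonzero by adjoining its inverse is the Rabinowitsch trick. Using reciprocals of linear forms as variables is the Charnes–Cooper substitution [CC62], which He, Liu and Tawarmalani [HLT23] combine with [SA90] for 0-1 problems with fractional objectives. We are not aware of an earlier use of reciprocals of the covering rows to obtain bounded pitch inequalities.

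## 3 Main construction

### 3.1 Lifting to ratios

Throughout, $I$ is a *multiset* of rows and $J$ is a *set* of columns. The size $|I|$ counts multiplicities, and $I+i$ is $I$ with one more copy of $i$. We abbreviate $J\cup\{j\}$ to $J\cup j$.

Create a variable $y[I,J]$ for every pair with $|I|\le k$ and $|J|\le k+1$. It stands for the ratio

$$\frac{\prod_{j\in J}x_j}{\prod_{i\in I}x(A_i)}. \tag{3}$$

**Definition 3.1** *The polytope $\bar{\mathcal Q}_k$ is the set of solutions to*

$$y[\emptyset,\emptyset]=1,\qquad 0\le y\le1, \tag{4}$$

$$y[I,J]=\sum_{j\in A_i}y[I+i,\,J\cup j]\qquad(1\le i\le m,\ \ |I|<k,\ \ |J|\le k). \tag{5}$$

*The polytope $\mathcal Q_k$ is its projection onto the coordinates $x_j=y[\emptyset,\{j\}]$, $1\le j\le n$.*

**Example 3.2** Let $n\ge3$, and let $A_i$ consist of all columns other than $i$. The valid inequality $\sum_h x_h\ge2$ has Sherali–Adams rank at least $n-3$ [BZ03, Appendix]. Take $k=2$. Expand each term of $\sum_h y[\emptyset,\{h\}]-2y[\emptyset,\emptyset]$ by (5) with row 1, and then expand the terms belonging to $j\in A_1$ with row $j$. This gives

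$$\sum_h x_h-2=\sum_{j\ne1}\ \sum_{l\ne j}\Big(\sum_h y[\{1,j\},\{j,l\}\cup h]-2\,y[\{1,j\},\{j,l\}]\Big).$$

In each bracket the terms $h=j$ and $h=l$ cancel the negative term, so the inequality holds on $\mathcal Q_2$. The general proof is the same calculation.

### 3.2 Proof of Theorem 1.1

Part (c) holds by definition.

**Proof of (a).** Given $x\in\mathcal F$, let $y[I,J]$ be the ratio (3). Then $y[\emptyset,\{j\}]=x_j$, and (4) holds because every $x(A_i)$ is at least 1. Since $x_j^2=x_j$, we have

$$y[I+i,\,J\cup j]=y[I,J]\,\frac{x_j}{x(A_i)},$$

whether or not $j\in J$. Summing over $j\in A_i$ gives (5). ■

**Proof of (b).** Let $a^Tx\ge a_0$ be valid for $\mathcal F$, with $a\ge0$ and pitch at most $k$, and let $S$ be the support of $a$. All we use about the pitch is that

$$a(J)\ge a_0\quad\text{whenever }J\subseteq S\text{ and }|J|=k. \tag{6}$$

Fix $y\in\bar{\mathcal Q}_k$. For $J\subseteq S$ and $|I|=|J|\le k$, put

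$$s[I,J]=\sum_{h=1}^n a_h\,y[I,\,J\cup h]-a_0\,y[I,J].$$

We prove $s[I,J]\ge0$ by downward induction on $|J|$. This suffices, since $s[\emptyset,\emptyset]=a^Tx-a_0$ for the projection $x$ of $y$.

*Case $a(J)\ge a_0$.* By (6), this includes the base case $|J|=k$. Discarding the nonnegative terms with $h\notin J$ gives

$$s[I,J]\ \ge\ (a(J)-a_0)\,y[I,J]\ \ge\ 0.$$

*Case $a(J)<a_0$.* Here $|J|<k$. The 0-1 vector $z$ whose zeros are exactly $S\setminus J$ has $a^Tz=a(J)<a_0$, so $z\notin\mathcal F$. Thus some row $i$ has $A_i\subseteq S\setminus J$. Applying (5) with this row to every variable in $s[I,J]$ gives

$$s[I,J]=\sum_{j\in A_i}s[I+i,\,J\cup j].$$

Each $J\cup j$ here is a subset of $S$ of size $|J|+1$, so each summand is nonnegative by induction. ■

**Proof of (d).** The number of variables is

$$N\le(m+1)^k(n+1)^{k+1}\le(m+n)^{2k+1}.$$

The number of constraints is at most $1+2N+mN\le(m+3)N\le(m+n)^{2k+3}$. The only variable that can repeat in an equation (5) is $y[I+i,J]$, which occurs $|A_i\cap J|\le k$ times. Hence all coefficients are integers of absolute value at most $k$. Running through the triples $(i,I,J)$ lists the system in polynomial time for fixed $k$. ■

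**Proof of Corollary 1.2.** An inequality with $a_0,\dots,a_n\in\{0,\dots,k\}$ satisfies (6), because $k$ positive integers add up to at least $k$. If it is valid for $\mathcal F$, it is therefore valid for $\mathcal Q_k$. Minimizing over $\mathcal Q_k$ amounts to solving a linear program over (4)–(5), which has polynomial size. ■

## 4 Further remarks

None of the following is needed for Theorem 1.1.

**1. Coefficients.** The proof of (b) applies (5) only to a column set that is disjoint from $A_i$, or to such a set with one column added. We may therefore delete all equations with $|A_i\cap J|\ge2$. The theorem then holds with every coefficient in $\{0,1,-1\}$.

**2. Size for fixed $k$.** System (4)–(5) has $O(m^kn^{k+1})$ variables and constraints. This is the order of the bound $2n(mn)^k$ in [FHW21].

For $k\ge2$, the last level can be replaced by the covering constraints themselves, as in [BZ18]. Take the system for $\bar{\mathcal Q}_{k-1}$ and add

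$$\sum_{j\in A_i}y[I,\,J\cup j]\ge y[I,J]\qquad(1\le i\le m,\ \ |I|=|J|=k-1).$$

The ratios (3) satisfy these inequalities. The induction in (b) now starts at $|J|=k-1$, where the first case is unchanged. In the second case, (6) gives $a_j\ge a_0-a(J)>0$ for every $j\in A_i\subseteq S\setminus J$, and so

$$s[I,J]\ \ge\ (a_0-a(J))\Big(\sum_{j\in A_i}y[I,\,J\cup j]-y[I,J]\Big)\ \ge\ 0.$$

Thus $O(m^{k-1}n^k)$ variables suffice for pitch $k$.

**3. Size for growing $k$.** A variable $y[I,J]$ records neither the order of its rows and columns nor which column covers which row. For $1\le k<n$ this gives

$$N=\binom{m+k}{k}\sum_{t=0}^{k+1}\binom nt\ \le\ \Big(\frac{3(m+k)}{k}\Big)^{k}\Big(\frac{3n}{k+1}\Big)^{k+1}.$$

The proofs of (a) and (b) do not require $k$ to be fixed. So if $m=O(n)$ and $k=o(n)$, a system of size $2^{o(n)}$ implies all valid inequalities of pitch at most $k$. By comparison, for $m=n$ the upper bound $2n(mn)^k$ for (2) exceeds $2^n$ once $k\ge n/(2\log_2 n)$.
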